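# Bregman Divergences Are the Only Potentials for On-line Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kivinen and Warmuth analyze on-line linear prediction by choosing a distance function between weight vectors and showing that every error brings the algorithm closer to every consistent target. We ask for which distance functions some algorithm can do this. We show that in dimension three or more, on any open convex set of weight vectors, they are exactly the Bregman divergences, up to an increasing change of scale for each target. The distance function is only assumed to be continuous with compact sublevel sets, and no regularity is required of the algorithm. If the analysis also tolerates noise with a leading constant arbitrarily close to 1, the distance function equals a Bregman divergence. Finally, an update rule has a potential that pays for its loss if and only if it withstands a bounded amount of rounding error and target drift. With unconstrained weights, every such rule is exactly a mirror descent, even if it is discontinuous. The characterization fails in dimension two.

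## 1 Introduction

The Gradient Descent (GD) and Exponentiated Gradient (EG) algorithms are analyzed in [KW95] by a single method. A distance $d(u,w)$ from a target $u$ to the weight vector $w$ is used as a potential, and its decrease pays for the loss. For GD the distance is the squared Euclidean distance, and for EG it is the relative entropy. Kivinen and Warmuth propose to treat the distance function as the main parameter of a learning algorithm, and to account for other algorithms by varying it.

In this paper we determine the range of that parameter. One family of possible values is well known. A strictly convex differentiable function $F$ has the *Bregman divergence* [Bre67]
$$d_F(u,w)=F(u)-F(w)-\nabla F(w)\cdot(u-w).$$
This is a potential for *mirror descent*, which adds a multiple of the instance to $\nabla F(w)$ [NY83, GLS01, KW01]. The proofs depend on the fact that $d_F(u,w)-d_F(u,w')$ is affine in $u$. The method itself asks for much less, namely one inequality per trial. It says nothing about convexity or derivatives, and the new weight vector may be found in any manner. One might therefore expect many other potentials, perhaps suited to algorithms that threshold or quantize their updates.

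We show that there are none. Every potential ranks the weight vectors exactly as some Bregman divergence does (Theorem 1). Noise tolerance then fixes the numerical values (Theorem 10). We also show that having a potential is a property of the algorithm and not an accident of its analysis, since any update rule that survives small perturbations has one (Theorem 12).

Earlier results on the universality of mirror descent say that *some* regularizer achieves nearly optimal regret [SST11, GSJ24]. They do not restrict what other successful algorithms or potentials look like. The necessity results we know concern smooth gradient methods or particular examples. Li et al. [LWLA22] relate mirror descent to commuting reparameterizations. Barakat et al. [BKP+26] give a smooth non-Hessian geometry in which gradient descent has linear regret, and Gupta et al. [GMS26] obtain linear regret for alternating GD and EG updates. In [Ord26], an exponential family structure is derived from invariance under reordering the data.

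Closer to our result are three characterizations from other fields. Csiszár [Csi91] derives separable Bregman divergences from axioms on projection rules that include locality and transitivity. Banerjee et al. [BGW05] show that a sufficiently smooth loss whose expectation is always minimized at the mean is a Bregman divergence. Our hypothesis involves no such axioms and never averages distances to different targets. When $d$ is given by a strictly convex norm, our theorem amounts to the Blaschke–Kakutani theorem [Kak39]: in dimension at least three, a norm is Euclidean if every hyperplane is the range of a projection of norm one. Theorem 1 extends this to distances with no translation invariance, homogeneity, symmetry or convexity.

## 2 Framework of analysis

Weight vectors and targets belong to a nonempty open convex set $W\subseteq\mathbf R^N$. **We assume $N\ge3$** unless stated otherwise. For GD we have $W=\mathbf R^N$. For EG, $W$ is the open simplex on $N+1$ components, viewed inside its affine hull.

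In a trial, an algorithm with weight vector $w$ receives an instance $x$, predicts $w\cdot x$, and receives an outcome $y$. It incurs the loss $r^2$, where $r=y-w\cdot x$, and moves to some $w'\in W$. We use only instances with Euclidean norm $\|x\|=1$. Our necessary conditions therefore apply to any larger set of instances, such as the $L_2$ and $L_\infty$ unit balls.

A *distance function* is a continuous function $d:W\times W\to[0,\infty)$ that vanishes exactly when its arguments are equal, and for which all the sets $\{w\in W: d(u,w)\le c\}$ are compact. We call $d$ a *potential* if for every $w$, $x$ and $y\ne w\cdot x$ there is a $w'\in W$ such that
$$d(u,w')<d(u,w)\qquad\text{for all } u\in W\text{ with }u\cdot x=y. \tag{1}$$

The analysis in [KW95, Section 5.1] asks for more. For constants $0<a<b$, we call $d$ an *$(a,b)$-potential* if for every $w$, $x$ and $y$ there is a $w'\in W$ such that
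$$a(y-w\cdot x)^2-b(y-u\cdot x)^2\le d(u,w)-d(u,w')\qquad\text{for all }u\in W. \tag{2}$$
Every $(a,b)$-potential is a potential. The squared Euclidean distance and the relative entropy are $(a,b)$-potentials with $b/a$ arbitrarily close to 1.

Both definitions only require that $w'$ exist. The algorithm that finds it may be discontinuous, randomized, or dependent on the entire past.

We say that a target $u$ *prefers $q$ to $p$* if $d(u,q)<d(u,p)$, and that $p$ and $q$ are *tied for $u$* if equality holds. The *bisector* of $p$ and $q$ is the set of targets for which they are tied. A *flat* is a nonempty intersection of $W$ with an affine subspace. Lines, rays, planes and half-planes are likewise understood to be intersected with $W$. Half-planes include their boundary line.

## 3 Characterizing the potentials

### 3.1 The result and the proof method

**Theorem 1** *A distance function $d$ is a potential if and only if there are a strictly convex, continuously differentiable function $F:W\to\mathbf R$ and strictly increasing continuous functions $\psi_u$ such that*
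$$d(u,w)=\psi_u\bigl(d_F(u,w)\bigr)\qquad\text{for all }u,w\in W. \tag{3}$$
*The function $F$ is unique up to a positive factor and an added affine function.*

The main task is to show that bisectors are hyperplanes. We rotate a weight vector around a line of targets by many small updates. No target on the line is worse off afterwards. We show that targets slightly behind the line are no better off. By continuity, the rotation preserves the distance to every target on the line, and this forces bisectors to be flat. We then scale the equations of the bisectors so that they become differences of tangent planes of one convex function.

Throughout Lemmas 2–9, $d$ is a potential.

### 3.2 Projections and rays

A *projection* of $w$ onto a flat $L$ with $w\notin L$ is a point of $L$ that every target in $L$ prefers to $w$. If $w\in L$, its projection is $w$. We do not assume that projections are unique or that they can be chosen continuously.

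**Lemma 2** *Projections exist. If points $w_j$ and their projections $p_j$ onto flats $L_j$ lie in a compact subset of $W$, and the Euclidean distance from $w_j$ to $L_j$ tends to 0, then $\|p_j-w_j\|\to0$.*

**Proof** Any point outside $L$ can be improved strictly for all targets in $L$, by applying (1) to a hyperplane that contains $L$ but not the point. Let $w'$ be such an improvement of $w$. The set
$$\{z\in W: d(u,z)\le d(u,w')\text{ for all }u\in L\}$$
is compact and nonempty. Minimize $d(u_0,\cdot)$ over it for some $u_0\in L$. The minimizer cannot be improved, so it lies in $L$ and is a projection.

For the second claim, choose $z_j\in L_j$ with $\|z_j-w_j\|\to0$. Then $d(z_j,p_j)\le d(z_j,w_j)$. Hence any cluster point $(w,p)$ of the pairs $(w_j,p_j)$ has $d(w,p)=0$. □

**Lemma 3** *The function $d(u,\cdot)$ is strictly increasing along every ray from $u$.*

**Proof** Suppose that $q$ lies beyond $p$ on such a ray and $d(u,q)\le d(u,p)$. On the part of the ray from $p$ onward, $d(u,\cdot)$ then attains its minimum at some $w\ne p$. Thus $w\ne u$ is a local minimum on the line $L$ through $u$ and $w$.

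Take points $z_j\notin L$ converging to $w$. Let $p_j$ be a projection of $w$ onto the line through $u$ and $z_j$, and let $q_j$ be a projection of $p_j$ onto $L$. Then
$$d(u,q_j)\le d(u,p_j)<d(u,w).$$
All these points lie in a compact set, so Lemma 2 gives first $p_j\to w$ and then $q_j\to w$. This contradicts local minimality. □

Since sublevel sets are compact, $d(u,\cdot)$ is unbounded on every ray. For $c>0$, each ray from $u$ therefore meets the compact set $\{w:d(u,w)=c\}$ exactly once. Hence radial projection is a homeomorphism from this level set onto the unit sphere.

The next lemma turns progress for one target into regress for another.

**Lemma 4** *Let $p\ne q$ and $d(u,q)\le d(u,p)$. Then every target $\bar u=p+\tau(p-u)$ with $\tau\ge0$ prefers $p$ to $q$.*

**Proof** We have $u\ne p$, and the case $\tau=0$ is trivial. Let $z$ be a projection of $q$ onto the line through $u$ and $p$. Then $d(u,z)\le d(u,q)\le d(u,p)$. Either $z=q$ or the first inequality is strict, so $z\ne p$. By Lemma 3, $z$ is not beyond $p$ as seen from $u$. Hence $p$ lies strictly between $\bar u$ and $z$, and
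$$d(\bar u,p)<d(\bar u,z)\le d(\bar u,q).\qquad\square$$

### 3.3 Bisectors are hyperplanes

**Lemma 5** *Let $\Pi$ be a half-plane bounded by the line $L$ through distinct targets $u$ and $u'$. If $p,q\in\Pi$ are tied for both $u$ and $u'$, then $p=q$.*

**Proof** We first prove this in a neighborhood of an arbitrary point $w\in\Pi\setminus L$. Suppose that a sequence of pairs $p\ne q$ in $\Pi$, tied for both targets, converges to $(w,w)$. By Lemma 3, $p$ and $q$ are on different rays from $u$. Name them so that the ray through $q$ makes the smaller angle with the ray through $u'$.

For each pair, use the affine coordinates in which
$$p=(0,0),\qquad q=(1,0),\qquad u=(0,1),\qquad u'=(\mu,\lambda).$$
Our naming gives $\mu>0$. The product $\mu\|q-p\|$ is at least the distance from $u'$ to the full line through $u$ and $p$, which has a positive limit. Thus $\mu\to\infty$. The identity
$$(\lambda/\mu)(u-p)=(u'-p)/\mu-(q-p)$$
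then shows that $\kappa=\lambda/(\mu-1)$ tends to 0.

Fix $\tau>0$ with $w+\tau(w-u)\in W$. Eventually $u''=q+\tau(q-u)=(1+\tau,-\tau)$ lies in $W$, and by Lemma 4 it prefers $q$. Applying Lemma 4 to $u$, $u''$ and $u'$ in turn, we find that for $s,t\ge0$

1. the targets $(0,-s)$ prefer $p$,
2. the targets $(-(1+\tau)s,\ \tau s)$ prefer $p$, and
3. the targets $(1-t,\ -\kappa t)$ prefer $q$.

If $\kappa\ge0$, the third ray meets the first at $s=\kappa$. If $\kappa<0$, it meets the second at $s=|\kappa|/(\tau-(1+\tau)|\kappa|)$. In both cases $s\to0$, so the meeting point tends to $w$ and eventually lies in $W$. This is a contradiction.

Now let $p,q\in\Pi$ be any points tied for both targets. If $p=u$, then $q=u$. Otherwise both lie on the arc $\{z\in\Pi:d(u,z)=d(u,p)\}$. On this arc $d(u',\cdot)$ is continuous, and we have shown that it is locally injective away from the endpoints. It is therefore strictly monotone, and $p=q$. □

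The following lemma is the central step. It uses the third dimension to move from one side of a line to the other.

**Lemma 6** *Let $L$ be a line, $p\notin L$, and $\Pi$ any half-plane bounded by $L$. Then some $q\in\Pi$ is tied with $p$ for all targets in $L$.*

**Proof** Place the origin at a point $u_0\in L$. For orthonormal vectors $e$ and $f$ perpendicular to $L$, put
$$e_\alpha=e\cos\alpha+f\sin\alpha,\qquad n_\alpha=e_{\alpha+\pi/2}.$$
Let $\Pi_\alpha$ be the half-plane that extends from $L$ in the direction $e_\alpha$. Choose $e$ and $f$ so that $p\in\Pi_0$ and $\Pi=\Pi_\omega$ with $0\le\omega\le\pi$. The construction below stays in the space spanned by $L$, $e$ and $f$.

Let $Z$ be the set of points tied with $p$ for all targets in $L$. It is compact. It is disjoint from $L$, since a target in $L$ prefers itself to $p$. Let $2\rho>0$ be the Euclidean distance from $Z$ to the axis, that is, to the full line containing $L$. The case $\omega=0$ is trivial, and by rotating in two stages we may assume $0<\omega\le\pi/2$.

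For an integer $m$, let $\alpha_i=i\omega/m$ and $w_0=p$. Let $w_i$ be a projection of $w_{i-1}$ onto the plane $H_i$ that contains $\Pi_{\alpha_i}$. Stop when $i=m$ or when $w_i$ is within $\rho$ of the axis, and call the last point $q_m$. Since $L\subset H_i$,
$$d(u,q_m)\le d(u,p)\qquad\text{for all }u\in L. \tag{4}$$
For the same reason, all the $w_i$ lie in the compact set $K=\{w:d(u_0,w)\le d(u_0,p)\}$.

The distance from $w_{i-1}$ to $H_i$ is $O(1/m)$. By Lemma 2, for large $m$ every step is shorter than $\rho$. Each step starts more than $\rho$ from the axis, so by induction $w_i$ lies in $\Pi_{\alpha_i}$ and not in the opposite half of $H_i$.

Now fix $u\in L$ and a small $\delta>0$, and consider the target $u_\delta=u-\delta n_{\omega/2}$. For a constant $C$ and every step $i$,
$$n_{\alpha_i}\cdot u_\delta\le-\delta/2,\qquad -C/m\le n_{\alpha_i}\cdot w_{i-1}<0 .$$
For large $m$, the ray from $u_\delta$ through $w_{i-1}$ therefore reaches the plane of $H_i$ at a point $\bar u$ beyond $w_{i-1}$, at distance $O(1/(m\delta))$ from it. As $K$ is compact, $\bar u\in W$ for large $m$, uniformly in $i$. The target $\bar u$ prefers $w_i$ to $w_{i-1}$. By Lemma 4, $u_\delta$ prefers $w_{i-1}$ to $w_i$. Combining the steps gives
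$$d(u_\delta,p)\le d(u_\delta,q_m)\qquad\text{for all large }m. \tag{5}$$

Let $q$ be the limit of a convergent subsequence of the $q_m$. Pass to this limit in (4) and (5), and then let $\delta\to0$. We obtain $q\in Z$. In particular, $q$ is at least $2\rho$ from the axis. Hence, far along the subsequence, the construction did not stop early, and $q\in\Pi$. □

**Lemma 7** *For $p\ne q$ there is a unique affine function $\ell_{pq}$ with a gradient of norm 1 such that $\ell_{pq}(u)$ has the same sign as $d(u,p)-d(u,q)$ for all $u\in W$. It depends continuously on $(p,q)$.*

**Proof** Let $u\ne u'$ lie in the bisector of $p$ and $q$, and let $L$ be their line. Let $\Pi$ be a half-plane bounded by $L$ that contains $q$. Lemma 5 shows that $p\notin L$. By Lemma 6, some point of $\Pi$ is tied with $p$ on all of $L$, and by Lemma 5 that point is $q$.

Thus the bisector contains the line through any two of its points. It is nonempty by continuity, so it is a flat. It separates $p$ from $q$ in $W$, so its dimension is $N-1$. This gives $\ell_{pq}$.

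If $(p_j,q_j)\to(p,q)$, the functions $\ell_{p_jq_j}$ form a bounded sequence, since each vanishes somewhere between $p_j$ and $q_j$. In $W$, any cluster point is nonnegative where $\ell_{pq}>0$ and nonpositive where $\ell_{pq}<0$. It therefore equals $\ell_{pq}$. □

### 3.4 Constructing the convex function

We will use the following elementary fact several times.

**Lemma 8** *Suppose that $W$ contains the open ball of radius $R$ around $w$, that $\|x\|=1$, and that $0<t\le R/2$. Let $\ell$ be an affine function that is negative at $w$ and positive on $\{u\in W:x\cdot(u-w)=t\}$. Then $\nabla\ell=\beta(x+\xi)$ with $\beta>0$ and $\|\xi\|\le2t/R$. If $W=\mathbf R^N$, then $\xi=0$.*

**Proof** Since $\ell(w+tx)>\ell(w)$, we can write $\nabla\ell=\beta(x+\xi)$ with $\beta>0$ and $\xi\perp x$. If $\xi\ne0$, take $u=w+tx-(R/2)\xi/\|\xi\|$. Then
$$0<\ell(u)-\ell(w)=\beta(t-R\|\xi\|/2).$$
For $W=\mathbf R^N$, let $R\to\infty$. □

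A *chart* on a nonempty open set $O\subseteq W$ is a continuous assignment of an affine function $\phi_w$ to each $w\in O$, such that $\phi_q-\phi_p$ is a positive multiple of $\ell_{pq}$ for all distinct $p,q\in O$.

We construct charts by checking consistency on sets of four points, as Gilboa and Schmeidler [GS03] do in deriving expected utility. Their diversity assumption is not available here, since two bisectors need not meet in $W$. We therefore work locally.

**Lemma 9** *Every point of $W$ is the center of a ball that has a chart. Any two charts on the same open set are related by $\tilde\phi_w=\lambda\phi_w+\chi$, for a unique constant $\lambda>0$ and affine function $\chi$.*

**Proof** Given functions $\phi_p$ and $\phi_q$, say that the pair $p,q$ *fits* if $\phi_q-\phi_p$ is a nonzero multiple of $\ell_{pq}$.

Call $\{p,q,s\}$ a *triangle* if $\ell_{pq}$ and $\ell_{ps}$ are linearly independent and have a common zero in $W$. Ties are transitive, so $\ell_{qs}$ vanishes on their common zeros in $W$ and hence lies in their span. It is not a multiple of either one, since then all three bisectors would coincide. Consequently, if one pair in a triangle fits, there is a unique function for the third point that makes all three pairs fit.

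Call $\{p,q,s,s'\}$ a *tetrahedron* if $\ell_{pq}$, $\ell_{ps}$ and $\ell_{ps'}$ are independent and have a common zero in $W$. By the previous paragraph, all four faces are then triangles, and the condition is symmetric in the four points. If five of the six pairs fit, so does the sixth. Indeed, if the sixth pair is $p,q$, then
$$\phi_q-\phi_p\in\operatorname{span}(\ell_{pq},\ell_{ps})\cap\operatorname{span}(\ell_{pq},\ell_{ps'})=\operatorname{span}(\ell_{pq}).$$
The difference is nonzero because $\ell_{ps}$ and $\ell_{qs}$ are independent.

Place the origin at the given point. For $i=1,2,3$ and a small $\epsilon>0$, let $s_i$ be a projection of the origin onto $\{u:u_i=\epsilon\}$. By Lemma 8, $\ell_{0s_i}$ tends to the coordinate function $u\mapsto u_i$ as $\epsilon\to0$. By Lemma 7, $\ell_{ps_i}$ is close to $\ell_{0s_i}$ for $p$ near the origin.

For distinct $p,q$ near the origin, $\ell_{pq}(0)$ is small. Its gradient, like any unit vector, is at distance at least $1/\sqrt3$ from one of the planes spanned by two of the first three coordinate vectors. Now, affine functions with uniformly independent gradients and small constant terms have a common zero near the origin. We can therefore choose first $\epsilon$ and then a ball $O$ so that

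1. $\{p,s_1,s_2,s_3\}$ is a tetrahedron for every $p\in O$, and
2. for all distinct $p,q\in O$, some $\{p,q,s_i,s_j\}$ is a tetrahedron.

Choose functions for the triangle $\{s_1,s_2,s_3\}$ so that its pairs fit. For $p\in O$, let $\phi_p$ be the function that makes $p$ fit with $s_1$ and $s_2$. It is continuous in $p$ by Lemma 7. By the first property, $p$ also fits with $s_3$. By the second, all distinct $p,q\in O$ fit. The set of such pairs is connected, so the multiples all have one sign. Negating all the functions if necessary, we obtain a chart.

Two charts satisfy $\tilde\phi_q-\tilde\phi_p=\lambda_{pq}(\phi_q-\phi_p)$ with $\lambda_{pq}>0$. If $\phi_p,\phi_q,\phi_s$ are not collinear, then $\lambda_{pq}=\lambda_{ps}=\lambda_{qs}$. A chart is continuous and injective on an open subset of $\mathbf R^N$, so its image is not contained in a line. It follows that all the $\lambda_{pq}$ are equal. □

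**Proof of Theorem 1** Let $d$ be a potential. By Lemma 9, a chart has a unique continuation along any path in $W$, obtained by adjusting $\lambda$ and $\chi$ on successive overlapping balls. Since $W$ is simply connected, the continuation does not depend on the path. We obtain a continuous map $w\mapsto\phi_w$ on $W$ that is a chart near every point.

Define $F(u)=\phi_u(u)$. A target prefers itself to every other point. On a ball where $\phi$ is a chart, we thus have $\phi_w(u)\le F(u)$, with equality only for $u=w$. Hence $F$ is strictly convex on the ball, and $\nabla\phi_w$ is a continuous choice of subgradients. It follows that $F$ is continuously differentiable and strictly convex on $W$, and that $\phi_w$ is its tangent at $w$. Therefore
$$d_F(u,w)=F(u)-\phi_w(u)\qquad\text{for all }u,w\in W.$$

Fix $u$. Within a chart, points tied for $u$ have the same value of $d_F(u,\cdot)$. The level sets of $d(u,\cdot)$ are connected, so $d_F(u,\cdot)$ is constant on each of them. Along a ray from $u$, which meets every level set, both functions are continuous and strictly increasing. This proves (3). The tangents of any $F$ satisfying (3) form a chart on $W$, so uniqueness follows from Lemma 9.

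Conversely, assume (3), and let $r=y-w\cdot x\ne0$. The map $\nabla F$ is continuous and injective, and hence a homeomorphism onto an open set. For small $\eta>0$ there is thus a $w'$ close to $w$ with $\nabla F(w')=\nabla F(w)+\eta rx$. Whenever $u\cdot x=y$,
$$d_F(u,w)-d_F(u,w')=d_F(w',w)+\eta r(y-w'\cdot x).$$
This does not depend on $u$ and is positive for small $\eta$, which gives (1). □

## 4 Potentials that tolerate noise

Condition (1) is unaffected by the functions $\psi_u$, so Theorem 1 cannot say anything about them. Condition (2) compares different targets, and we now show that it controls these functions.

**Theorem 10** *Let $d$ be a distance function.*

1. *If $d$ is an $(a,b)$-potential for ratios $b/a$ arbitrarily close to 1, then $d$ is a Bregman divergence.*
2. *If $W=\mathbf R^N$ and $d$ is an $(a,b)$-potential, then some Bregman divergence satisfies*
$$d_F\le d\le\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^2d_F,\qquad\text{where }\sigma=\sqrt{1-a/b}.$$

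**Proof** Write $d$ in the form (3), and let $u$, $u'$ and $w$ be noncollinear. Since $N\ge3$, for small $r>0$ there is a unit vector $x$ with
$$x\cdot(u-w)=\sigma r,\qquad x\cdot(u'-w)=-\sigma r.$$
Let $y=w\cdot x+r$, and let $w'$ satisfy (2). Substituting $a=b(1-\sigma^2)$ gives
$$\begin{aligned}d(u,w)-d(u,w')&\ge2b\sigma(1-\sigma)r^2,\\ d(u',w')-d(u',w)&\le2b\sigma(1+\sigma)r^2.\end{aligned} \tag{6}$$
The first inequality keeps $w'$ in a compact set. Also $d(w+rx,w')<d(w+rx,w)$. Hence $w'\to w$ as $r\to0$.

The affine function $\ell(z)=d_F(z,w)-d_F(z,w')$ is negative at $w$. By (2), it is positive at all targets $z$ with $x\cdot(z-w)=\sigma^2r$. Put $h=\ell(u)$ and $h'=-\ell(u')$. Lemma 8 gives
$$0<h\le\beta\sigma r(1+C\sigma),\qquad h'\ge\beta\sigma r(1-C\sigma).$$
Here $C=2\max\{\|u-w\|,\|u'-w\|\}/R$, and we can take $C=0$ if $W=\mathbf R^N$.

Let $c=d_F(u,w)$ and $c'=d_F(u',w)$. If $C\sigma<1$, then (6) yields
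$$\frac{\psi_{u'}(c'+h')-\psi_{u'}(c')}{h'}\le\frac{1+\sigma}{1-\sigma}\cdot\frac{1+C\sigma}{1-C\sigma}\cdot\frac{\psi_u(c)-\psi_u(c-h)}{h}.$$
Let $r\to0$, and in the first case of the theorem let $\sigma\to0$ afterwards. Writing $D_+$ for the lower right derivative and $D^-$ for the upper left derivative, we get
$$D_+\psi_{u'}\bigl(d_F(u',w)\bigr)\le\gamma\,D^-\psi_u\bigl(d_F(u,w)\bigr). \tag{7}$$
Here $\gamma=1$ in the first case and $\gamma=(1+\sigma)/(1-\sigma)$ in the second.

Now take any targets $u_1,u_2$ and any positive values $c_i$ of $d_F(u_i,\cdot)$. Choose distinct points $w_1,w_2$ with $d_F(u_i,w_i)=c_i$. Choose $u$ on their bisector, off both of the lines through $u_i$ and $w_i$.

By Lemma 5, $d_F(u,\cdot)$ is strictly monotone along an arc through $w_i$ on which $d_F(u_i,\cdot)=c_i$. Moving $w_1$ and $w_2$ along these arcs, we can make the common value $c=d_F(u,w_1)=d_F(u,w_2)$ any number in a small interval. As $\psi_u$ is monotone, we can choose $c$ so that $\psi_u'(c)$ exists. Two applications of (7) give
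$$D_+\psi_{u_1}(c_1)\le\gamma\,\psi_u'(c)\le\gamma^2D^-\psi_{u_2}(c_2).$$

By Dini's theorem, each one-sided upper or lower derivative of a continuous function on an open interval has the same supremum and infimum as its difference quotients. Hence all the difference quotients of all the $\psi_u$ lie in a single interval $[m,\gamma^2m]$ with $0<m<\infty$. Since $\psi_u(0)=0$, replacing $F$ by $mF$ proves both claims. □

## 5 Consequences for the algorithms

### 5.1 The form of the update

**Corollary 11** *Let $d$ be a potential and $F$ as in Theorem 1. Let $w'$ satisfy (1) for an error $r\ne0$. If $W$ contains the open ball of radius $R\ge2|r|$ around $w$, then*
$$\nabla F(w')=\nabla F(w)+\eta r(x+\xi)\qquad\text{with }\eta>0,\quad\|\xi\|\le2|r|/R. \tag{8}$$
*If $W=\mathbf R^N$, then (8) holds with $\xi=0$ for errors of every size.*

**Proof** Apply Lemma 8 to $\ell(u)=d_F(u,w)-d_F(u,w')$, with the unit vector $\operatorname{sign}(r)x$ and $t=|r|$. □

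When $\xi=0$, the vector $w'$ minimizes $d_F(\cdot,w)$ plus a positive multiple of the linearized loss. This is how updates are motivated in [KW95, Section 4]. With unconstrained weights, a potential thus leaves only the learning rate to be chosen. For bounded $W$ the term $\xi$ cannot be omitted, because the update in the proof of Theorem 1 still satisfies (1) after a small change of $w'$.

### 5.2 Robust update rules

An *update rule* assigns to each $(w,x,y)$ a nonempty set $\Phi(w,x,y)\subseteq W$ of permitted successors. We assume neither continuity nor measurability.

Fix a metric on $W\times W$ that induces the usual topology. A *run* is a finite sequence of pairs $(u,w)$, each obtained from the previous one in one of two ways.

1. In a *trial*, an adversary picks an instance $x$. The loss is $(u\cdot x-w\cdot x)^2$, and $w$ is replaced by an element of $\Phi(w,x,u\cdot x)$.
2. In a *perturbation*, the adversary replaces the pair by any other pair and pays the distance between them.

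Perturbations model rounding errors in the weights, as well as drift of the target in the manner of [HW01].

We call the rule *robust* if for some such metric the following holds. From each initial pair, the runs with total payment at most 2 have bounded total loss, and their weight vectors stay in a compact subset of $W$. The number 2 only fixes the scale of the metric. For GD one can use the Euclidean metric, and for EG the Euclidean metric on the logarithms of the components.

**Theorem 12** *An update rule is robust if and only if there is a distance function $d$ such that*
$$(u\cdot x-w\cdot x)^2\le d(u,w)-d(u,w') \tag{9}$$
*for all $u,w,x$ and all $w'\in\Phi(w,x,u\cdot x)$. Consequently, for every robust rule there is a single $F$ such that each error decreases $d_F(u,w)$ for every consistent target $u$, and Corollary 11 applies. In particular, every robust rule on $\mathbf R^N$ is a mirror descent.*

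That robustness yields regular Lyapunov functions is a familiar principle in control theory [CLS98]. Here it suffices to average over the adversary's budget.

**Proof** Let the rule be robust, and let $g:W\to[0,\infty)$ be continuous with compact sublevel sets. For a pair $P$ and $0\le\Delta\le2$, consider the runs from $P$ with payment at most $\Delta$. Let $B(P,\Delta)$ be the supremum, over these runs, of the total loss plus the value of $g$ at the last weight vector. This is finite and nondecreasing in $\Delta$. Define
$$V(P)=\int_0^1B(P,\Delta)\,d\Delta .$$

Suppose that $P$ and $P'$ are at distance $\epsilon\le1/2$. Prefixing a perturbation to a run gives $B(P',\Delta)\le B(P,\Delta+\epsilon)$, and likewise with the two pairs exchanged. Hence $|V(P')-V(P)|\le\epsilon B(P,2)$, and $V$ is continuous. Prefixing a trial to a run shows that $V$ satisfies (9).

Since $V(u,w)\ge g(w)$, the function $V(u,\cdot)$ has compact sublevel sets and attains its minimum. By (9), no $w\ne u$ is a minimizer. Thus $d(u,w)=V(u,w)-V(u,u)$ is a distance function that satisfies (9). It is a potential, so Theorem 1 and Corollary 11 apply.

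Conversely, assume (9). Add to the Euclidean metric on pairs the terms $|d(u,w)-d(u',w')|$ and $|g(u)-g(u')|$. In a run from $(u_1,w_1)$ with payment at most 2, both the total loss and $d$ are bounded by $c=d(u_1,w_1)+2$, and the target stays in a compact set.

It remains to confine the weights. For all $u$ near any given $u_0$, we have $d(u,\cdot)>c$ on the level set $\{w:d(u_0,w)=c+1\}$. By Lemma 3, the set $\{w:d(u,w)\le c\}$ then lies inside the compact set $\{w:d(u_0,w)\le c+1\}$. Finitely many such neighborhoods cover the possible targets. □

## 6 Discussion

### 6.1 Examples

Lemma 7 gives a quick test for a proposed potential. For the distance $\sum_i(u_i-w_i)^2/w_i$ on the simplex, the bisector of $p$ and $q$ has the equation $\sum_iu_i^2(1/p_i-1/q_i)=0$. This is not a hyperplane when $p$ and $q$ differ in three or more components. With at least four components, this distance is therefore not a potential for any algorithm.

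The hyperbolic distance in the Klein model of the unit ball passes the test. For $F(w)=-\sqrt{1-\|w\|^2}$ it satisfies
$$\cosh d(u,w)=1+\frac{d_F(u,w)}{\sqrt{1-\|u\|^2}}.$$
Here $\psi_u$ is nonlinear and depends on $u$. In metric geometry, flat bisectors are a classical characterization of the spaces of constant curvature [Bus55].

On $\mathbf R^N$, Corollary 11 shows that after an error the pair $(w,w')$ determines the instance up to sign. A robust rule therefore cannot compress the instance. For example, $w'=w+\eta rQ(x)$ is not robust if $Q$ takes the same value on two nonparallel instances. This covers taking signs, quantizing, and keeping only the largest component.

### 6.2 The assumptions are needed

Theorem 1 is false for $N=2$. Let $d(u,w)=\|u-w\|_4$ on $\mathbf R^2$. Given a line $L$, let $v$ be tangent to the $L_4$ unit circle at a point whose radius is parallel to $L$. Move $w\notin L$ parallel to $v$ until it reaches a point $w'\in L$. Strict convexity gives $\|u-w'\|_4<\|u-w\|_4$ for all $u\in L$, so $d$ is a potential. However, the bisector of $(1,2)$ and $(-1,-2)$ is the curve
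$$u_1^3+u_1+2u_2^3+8u_2=0,$$
which is not a line.

In Theorem 12, a loss bound for unperturbed runs would not suffice, because a rule can hide a counter in its weights. Enumerate $\mathbf Q^N$ by the positive integers, and give all other vectors the index 0. After an error $r\ne0$ at a vector $w$ of index $i$, move to a rational vector of larger index within $2^{-i}|r|$ of $w+rx$. When $r=0$, do not move. For a consistent target, each error gives
$$\|u-w'\|^2\le(1+2^{-i})^2\|u-w\|^2-r^2 .$$
The indices increase, so the total loss is $O(\|u-w_1\|^2)$. Yet each $w$ has only countably many successors, so (8) with $\xi=0$ fails for every $F$.

## 7 Conclusion

We have shown the following for linear prediction in three or more dimensions.

1. A distance function can serve as a potential exactly when it ranks weight vectors as a Bregman divergence does.
2. If it satisfies the noise-tolerant inequality (2) with $b/a$ arbitrarily close to 1, it is a Bregman divergence.
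3. Every robust update rule has a potential, and with unconstrained weights it is a mirror descent.

Our potentials must work from every weight vector, and they depend only on that vector and the target. It would be interesting to classify potentials that also depend on a few additional state variables, or that need only work from one start vector. We also do not know the best constant in the second part of Theorem 10.
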